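\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\crk}{\operatorname{cr}_{\K}}
\newcommand{\frk}{\operatorname{fr}_{\K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newtcolorbox{algorithmbox}[1]{colback=blue!3,colframe=blue!45!black,
  boxrule=0.8pt,title={#1},fonttitle=\bfseries}

\title{Which Convex Sets Admit Nearly Linearly Convergent\\
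Projection-Free Algorithms?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-free methods attain dimension-free linear rates on smooth sets,
using tangent queries, and on strongly convex sets, using linear optimization
when the gradient does not vanish. We ask which other sets allow such rates.

We answer this for every convex set, up to a polynomial in the number of
queries. For each of the two oracles we define a geometric rank $k$, which
counts the directions in which smoothness, or strong convexity, fails at
accuracy $\eps$. One deterministic algorithm uses $O(k\log(1/\eps))$ queries
to the set in both models. Conversely, on \emph{every} set of rank $k$,
randomized algorithms need $\Omega(k^{1/3})$ queries, even if they know the set
and project onto it for free. Here the unknown is a linear change of variables
in the first model and the objective in the second. Thus polylogarithmic
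complexity is possible if and only if the set is smooth, respectively strongly
convex, up to polylogarithmic rank.
\end{abstract}

\section{Introduction}

We study convex minimization over a set $\K$ onto which projection is too
expensive. A projection-free method reaches $\K$ through a cheaper oracle.
The Frank--Wolfe method \cite{fw} optimizes linear functions over $\K$, and
other methods ask for a separating or tangent hyperplane.

In high dimension these methods are sublinear in the worst case, with one
basic exception for each oracle. Levitin and Polyak \cite{lp} obtained a linear
rate from linear optimization when $\K$ is strongly convex and the gradient
stays away from zero. Hazan \cite{hazan} obtained a linear rate from tangent
queries when $\K$ is smooth, meaning that a ball of fixed radius $\rho$ rolls
inside it, and suggested nonsmooth sets as a further direction. Both are
sufficient conditions. They do not say what a set \emph{must} look like if
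fast convergence on it is possible.

We show that both conditions become necessary, as well as sufficient, once a
few exceptional directions are allowed.

The relevant feature of a smooth set is that a point at depth $\eta$ can move
about $\sqrt\eta$ in every tangent direction and stay feasible. The
\emph{corner rank} is the least $k$ such that it can move $\sqrt{\eta/k}$ in
all but $k$ directions. Dually, a cap of depth $\eta$ in a strongly convex set
has width about $\sqrt\eta$. The \emph{face rank} is the least $k$ such that
it has width $\sqrt{k\eta}$ in all but $k$ directions. The exceptional
directions are unknown to the algorithm and may change with the point and the
depth.

Our main result is that, with $k$ the appropriate rank over depths
$\eta\ge\eps$, the optimal number of queries $Q$ satisfies
\[
\begin{array}{ll}
 k^{1/3}\lesssim Q\lesssim k\log(1/\eps)
 &\text{for the constraint $Az\in\K$, with separation or tangent queries,}\\[3pt]
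 k^{1/3}\lesssim Q\lesssim k^2\log^3(1/\eps)
 &\text{for the constraint $x\in\K$, with gradients and linear optimization.}
\end{array}
\]
In the second line, only $O(k\log(1/\eps))$ of the queries are linear
optimizations. The bounds hold for each set $\K$ individually and do not involve
the ambient dimension. The lower bounds allow free projections onto $\K$, so in
these models projections never save more than a polynomial.

\subsection{Related work}

Linear convergence is also known on polytopes \cite{gh}, at a rate depending
on the dimension and the facets, and for gauge methods on sets that are smooth
and strongly convex \cite{lg}. For objectives with $m$ unknown smooth pieces
and condition number $\kappa$, Zhang and Sra \cite{zs} and Lin and Zhang
\cite{lz} use $O(m^2\kappa\log(1/\eps))$ and $O(m\sqrt\kappa\log(1/\eps))$
queries. Davis and Jiang \cite{dj} obtain a local, nearly linear rate near an
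active manifold. Gladin \cite{gladin} gives a cutting-plane method whose
dimension dependence is replaced by $k$, up to logarithms, when the
subgradients lie within $O(\eps)$ of one $k$-dimensional subspace. These are the
closest predecessors of our upper bound. They give sufficient conditions only.

Lower bounds for linear-optimization methods have been proved by constructing
a hard member of a class of sets: general sets \cite{jaggi,lan}, strongly
convex sets \cite{gl}, and smooth sets \cite{pokutta}. Gradient lower bounds are
known on particular domains such as $\ell_p$ balls \cite{gn}. Here the set is
arbitrary and we cannot design it. We find inside it a thin section or a wide
projection, using Kashin's theorem \cite{kashin}, and place a hard linear
system there. Lower bounds from linear systems go back to Nemirovsky
\cite{nem}; see also \cite{ox}. Our Lemma~\ref{lem:linear} is a variant of the
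randomized bound of Braverman, Hazan, Simchowitz and Woodworth \cite{bhsw}; see
also \cite{dem}. We prove the form that we need.

The algorithm is a regularized version of the method of inscribed ellipsoids of
Tarasov, Khachiyan and Erlikh \cite{tke}, and Lemma~\ref{lem:step}(a) extends
their volume-reduction inequality. The regularized potential has the form of a
Gaussian relative entropy, as in confidence-weighted learning \cite{cdp}.
Cutting planes have been combined with path following in \cite{dong} and with
subgradient steps in \cite{rn}. The new step in the analysis is
Lemma~\ref{lem:step}(b), which replaces the dimension by the codimension of an
interior disk.

\section{Idealized Algorithm and Main Result}\label{sec:main}

Let $\B$ be the Euclidean unit ball, and let $\K\subseteq\B\subset\R^d$ be
nonempty, compact and convex, with support function
$h_\K(u)=\max_{x\in\K}\ip ux$. Subspaces are linear, and $\Pi_U$ is the
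orthogonal projection onto $U$. A \emph{disk} of center $x$ and radius $\sigma$
is a set $x+(U\cap\sigma\B)$. Its codimension is that of the subspace $U$.
Fix $0<\eps\le1$.

\begin{itemize}
\item Suppose $r\B\subseteq\K$, with $r>0$. The \emph{corner rank}
$\crk(\eps)$ is the least integer $k\ge1$ such that, for all $\eta\in[\eps,1]$,
each point of $(1-\eta)\K$ is the center of a disk in $\K$ of radius
$\sqrt{\eta/k}$ and codimension at most $k$.
\item The \emph{face rank} $\frk(\eps)$ is the least integer $k\ge1$ such that,
for all $\eta\in[\eps,1]$ and all unit vectors $u$, the cap
$\{x\in\K:\ip ux\ge h_\K(u)-\eta\}$ lies within distance $\sqrt{k\eta}$ of a
subspace of dimension at most $k$.
\end{itemize}

We associate two problems with $\K$. The first, for $r\B\subseteq\K$, is
\begin{equation}\label{eq:S}
 \min\{\tfrac12\norm{z-y}^2: Az\in\K\},\qquad \norm A\le1,\quad\norm y\le4.
 \tag{S}
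\end{equation}
The point $y$ is given, $A$ has any number of columns, and the feasible set is
accessed by separation or tangent queries. As in \cite{hazan}, a tangent query
returns the last feasible point of a segment with a feasible start, together
with an outward normal if the segment leaves the set. Some unknown such as $A$
is needed, since one fixed feasible set could be built into the algorithm.
The second problem is that of Levitin and Polyak:
\begin{equation}\label{eq:L}
 \min_{x\in\K}f(x),\qquad
 f\text{ convex and $1$-smooth on }\R^d,\quad 1\le\norm{\nabla f(x^\star)}\le3.
 \tag{L}
\end{equation}
Here $x^\star$ is a minimizer and $f^\star=f(x^\star)$. A gradient query returns
$f(x)$ and $\nabla f(x)$, and $\K$ is accessed by linear optimization. To
\emph{solve} an instance is to return a feasible point with objective error at
most $\eps$. A randomized algorithm must do so with probability at least $2/3$
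on each instance, whichever valid answers the oracle gives.

\begin{theorem}[Rank determines complexity]\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for every
$\K$ and $\eps$ as above.
\begin{enumerate}[label=(\roman*)]
\item Let $k=\crk(\eps)$. A deterministic algorithm solves \eqref{eq:S} with
$O(k\log\frac2{r\eps})$ separation or tangent queries. Every randomized
algorithm needs at least $ck^{1/3}-1$ queries in the worst case, even if it
knows $\K$ and may also query products with $A$ and $A^\top$.
\item Let $k=\frk(\eps)$. A deterministic algorithm solves \eqref{eq:L} with
$O(k\log\frac2\eps)$ linear optimizations and $O(k^2\log^3\frac2\eps)$
gradient queries. Every randomized algorithm needs at least $ck^{1/3}-1$
gradient queries in the worst case, even if it knows $\K$.
\end{enumerate}
The deterministic algorithms depend on $\K$ only through the oracle and the
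iteration budget.
\end{theorem}

Say that a family of sets, of any dimensions, admits \emph{nearly linear
convergence} if one polynomial in $\log(2/\eps)$ bounds the total number of
queries needed on all its members. The theorem immediately gives the following.

\begin{corollary}[Characterization]
A family of sets with a common inner radius $r$ admits nearly linear
convergence for \eqref{eq:S} if and only if $\sup_\K\crk(\eps)$ is bounded by a
polynomial in $\log(2/\eps)$. A family admits nearly linear convergence for
\eqref{eq:L} if and only if $\sup_\K\frk(\eps)$ is so bounded. Neither answer
changes if randomization and free projections onto $\K$ are allowed.
\end{corollary}

\paragraph{Examples.}
Both ranks are at most $d$. Also $\crk(\eps)\le\lceil1/(r^2\eps)\rceil$ and
$\frk(\eps)\le\lceil1/\eps\rceil$, by taking a full ball and the zero subspace
respectively.

Let $\K$ be an intersection of $m$ $\rho$-smooth bodies lying between $r\B$ and
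$\B$. Half the squared gauge of the $i$th body, $\psi_i$, has an $L$-Lipschitz
gradient with $L=L(r,\rho)$ \cite{lg}. If $x\in(1-\eta)\K$, and $v$ is
orthogonal to every $\nabla\psi_i(x)$ with $\norm v^2\le\eta/L$, then
$2\psi_i(x+v)\le(1-\eta)^2+\eta\le1$. Hence
$\crk(\eps)\le\max\{m,\lceil L\rceil\}$ for all $\eps$.

Let $\K$ be the convex hull of $m$ strongly convex sets whose caps of depth
$\eta$ lie within $\sqrt{L\eta}$ of their support points. By concavity of the
square root, a cap of $\K$ lies within $\sqrt{L\eta}$ of the span of the $m$
support points. Hence $\frk(\eps)\le\max\{m,\lceil L\rceil\}$. The case $m=1$
of these two examples gives the sets of \cite{hazan} and \cite{lp}.

\paragraph{Change of accuracy.}
For every integer $j\ge1$,
\begin{equation}\label{eq:scale}
 \crk(\eps/j)\le j\crk(\eps),\qquad \frk(\eps/j)\le j\frk(\eps).
\end{equation}
Only $\eta\in[\eps/j,\eps]$ needs checking. For $x\in\K$, shrink the disk
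centered at $(1-\eps)x$ toward $x$ by the factor $\eta/\eps$. The result has
center $(1-\eta)x$ and radius $(\eta/\eps)\sqrt{\eps/k}\ge\sqrt{\eta/(jk)}$.
Likewise, a cap of depth $\eta$ lies in the cap of depth $\eps$, and
$\sqrt{k\eps}\le\sqrt{jk\eta}$.

\subsection{The outer reduction}

Both upper bounds come from one problem. Let $\phi$ and $h$ be closed proper
convex functions on $\R^d$, with $\phi$ known and $1$-strongly convex. Let
$\cC\subset\R^{d+1}$ be the epigraph of $h$, and put
\[
 F(x,t):=\phi(x)+t,\qquad F^\star:=\min_{\cC}F .
\]
Assume that $F$ is finite at some interior point of $\cC$. Given $z$, an oracle
either \emph{accepts} it, certifying $z\in\cC$, or returns a \emph{cut}: a
closed halfspace that contains $\cC$ and does not have $z$ in its interior.
We are given the epigraph $P_0$ of an affine minorant of $h$, and a positive
bound $H_0\ge F^\star-\min_{P_0}F$.

Let $\pi(x,t)=x$. For $\lambda>0$ and a nondegenerate ellipsoid
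$z+X\B\subset\R^{d+1}$, define
\[
 \Phi_\lambda(z,X):=\lambda F(z)+\omega_\lambda(X),\qquad
 \omega_\lambda(X):=\frac{\lambda\norm{\pi X}_{\rm F}^2-d}2
 -\log\bigl(\lambda^{d/2+1}|\det X|\bigr).
\]
This depends only on the ellipsoid. Taking $X$ symmetric positive definite
makes minimization of $\Phi_\lambda$ over the ellipsoids in a polyhedron a
convex program.

Suppose the ellipsoid lies above the graph of an affine function, with its
center at height $s$ above that graph. Let $\ell_1,\dots,\ell_d$ be the norms
of the first $d$ rows of $X$. Subtracting a suitable combination of these rows
from the last leaves a row of norm at most $s$. Hadamard's inequality gives
$|\det X|\le s\prod_i\ell_i$, so
\begin{equation}\label{eq:hadamard}
 \lambda s+\omega_\lambda(X)\ge
 \frac12\sum_{i=1}^d\bigl(\lambda\ell_i^2-1-\log(\lambda\ell_i^2)\bigr)
 +\lambda s-\log(\lambda s)\ge0 .
\end{equation}
Together with strong convexity of $\phi$, this shows that the sublevel sets of
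$\Phi_\lambda$ are compact on ellipsoids in $P_0$. The minima below are
therefore attained.

\begin{algorithmbox}{Regularized inscribed-ellipsoid method}
Given a budget $N$, set $P=P_0$ and $\lambda=N/(80H_0)$. Repeat $N$ times:
\begin{enumerate}
\item Find an ellipsoid $z+X\B\subseteq P$ that minimizes $\Phi_\lambda$ up to
additive error $10^{-4}$.
\item Query its center $z$. If $z$ is accepted, double $\lambda$. Otherwise
intersect $P$ with the cut.
\end{enumerate}
\end{algorithmbox}

A \emph{lifted disk} of radius $\sigma$ is a subset of $\cC$ of the form
\[
 \{(u+v,\ t+\ip gv): v\in U,\ \norm v\le\sigma\}.
\]
Its codimension is that of $U$ in $\R^d$, its slope is $g$, and its
\emph{excess} is $F(u,t)-F^\star$. We call it a \emph{$(k,\sigma)$-disk} if its
codimension is at most $k$ and its excess is at most $k\sigma^2$.

\begin{proposition}[Linear convergence from interior disks]\label{prop:outer}
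Let $k\ge1$, $0<\delta^2\le\eps\le H_0$ and $\sigma_0\ge\sqrt{\eps/(8k)}$.
Suppose there is a $(k,\sigma)$-disk for each
$\sigma\in[\sqrt{\eps/(8k)},\sigma_0]$, and a lifted disk of codimension zero,
radius $\delta$ and excess at most $\eps$. There is an absolute constant $C$
such that, whenever
\[
 N\ge C\left(\frac{H_0}{\sigma_0^2}+k\log\frac{4H_0}{\delta^2}\right),
\]
some iteration with $\lambda\le N/\eps$ accepts a point $z$ with
$F(z)\le\min_PF+\eps$.
\end{proposition}

The proof, in Appendix~\ref{app:outer}, sums the one-step estimates below.

\subsection{The ellipsoid step}

We measure progress by
\[
 \Psi_\lambda(P):=\min\{\Phi_\lambda(z,X):z+X\B\subseteq P\}-\lambda F^\star .
\]

\begin{lemma}[One step]\label{lem:step}
Consider an iteration with polyhedron $P$, parameter $\lambda$ and query $z$.
\begin{enumerate}[label=(\alph*)]
\item If a cut is returned, then $\Psi_\lambda(P)$ increases by at least $1/20$.
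\item If $z$ is accepted, and there is a $(k,\sigma)$-disk with $k\ge1$ and
$\lambda\sigma^2\ge4$, then
\[
 F(z)-\min_PF\le8k\sigma^2,\qquad
 \Psi_{2\lambda}(P)\ge\Psi_\lambda(P)-8k\lambda\sigma^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_c+X_c\B$ be an exact minimizer, and use coordinates $w$ in which it is
the unit ball. Put
\[
 \widetilde F(w):=\lambda\bigl(F(z_c+X_cw)-F^\star\bigr),\qquad
 S:=\lambda(\pi X_c)^\top\pi X_c\succeq0 .
\]
For $Y\succ0$, the potential of the ellipsoid $w+Y\B$ is
$\widetilde F(w)+\frac12\tr(SY^2)-\log\det Y$ plus a constant. The constraints
touching the unit ball read $\ip{v_i}{\cdot}\le1$ with $\norm{v_i}=1$. Thus
every ellipsoid in $P$ satisfies
\begin{equation}\label{eq:inside}
 \ip{v_i}{Yv_i}\le\norm{Yv_i}\le1-s_i,\qquad s_i:=\ip{v_i}w .
\end{equation}

\paragraph{Optimality conditions.}
The pair $(0,I/2)$ is strictly feasible. Hence there are multipliers
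$\mu_i\ge0$ at the optimum $(0,I)$ with
\begin{equation}\label{eq:kkt}
 S+\sum_i\mu_iv_iv_i^\top=I,\qquad -\sum_i\mu_iv_i\in\partial\widetilde F(0).
\end{equation}
Let $\nu:=\sum_i\mu_i=\tr(I-S)$. Since $S\preceq I$ is singular, $\nu\ge1$.
Strong convexity of $\phi$ gives
\begin{equation}\label{eq:R}
 R(w):=\widetilde F(w)-\widetilde F(0)+\sum_i\mu_is_i\ge\tfrac12\ip w{Sw}\ge0 .
\end{equation}

\paragraph{Stability of the minimizer.}
Let $\Delta$ be the amount by which the potential of an ellipsoid $w+Y\B$ in $P$
exceeds the minimum. Put $\chi(y):=2\sqrt y-2-\log y\ge0$, so that
$-\log\det Y=2\tr(I-Y^{1/2})+\tr\chi(Y)$. Expanding the first of these traces
with \eqref{eq:kkt},
\[
 \Delta=R(w)+\sum_i\mu_i\bigl(2-s_i-2\ip{v_i}{Y^{1/2}v_i}\bigr)
 +\tfrac12\tr\bigl(S(Y^2+3I-4Y^{1/2})\bigr)+\tr\chi(Y).
\]
The third term is nonnegative, since $y^2+3\ge4\sqrt y$. By Jensen's inequality
and \eqref{eq:inside}, $\ip{v_i}{Y^{1/2}v_i}\le\sqrt{1-s_i}$. The $i$th bracket
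is therefore at least
\[
 (1-\sqrt{1-s_i})^2\ge\frac{s_i^2}{(1+\sqrt{1+\norm w})^2}.
\]
Using \eqref{eq:R} and $\ip w{Sw}+\sum_i\mu_is_i^2=\norm w^2$, we obtain
\begin{equation}\label{eq:stable}
 \Delta\ge R(w),\qquad
 \Delta\ge\bigl(\sqrt{1+\norm w}-1\bigr)^2+\tr\chi(Y).
\end{equation}
Let $\zeta$ be the query $z$ in the new coordinates. Its ellipsoid has
$\Delta\le10^{-4}$, so
\begin{equation}\label{eq:query}
 \norm\zeta\le\tfrac1{40},\qquad
 \widetilde F(\zeta)-\widetilde F(0)\le10^{-4}+\tfrac\nu{40}\le\tfrac\nu2 .
\end{equation}

\paragraph{The gain from a cut.}
Let $a$ be the outward unit normal of the cut. An ellipsoid in the new
polyhedron satisfies $\ip aw+\norm{Ya}\le\ip a\zeta\le1/40$. So either
$\norm w\ge1/2$, or $Y$ has an eigenvalue at most $0.525$. Since
$(\sqrt{1.5}-1)^2>1/20$ and $\chi(y)>1/20$ for $y\le0.525$, part (a) follows
from \eqref{eq:stable}.

\paragraph{A disk bounds the multipliers.}
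Now suppose $z\in\cC$. Then $\widetilde F(\zeta)\ge0$, so
$\widetilde F(0)\ge-\nu/2$. In the new coordinates, let $w_0$ be the center of
the $(k,\sigma)$-disk and $W$ its direction space, which has codimension at
most $k+1$. If $w\in W$ and $\norm w\le2$, then
$\lambda\norm{\pi X_cw}^2=\ip w{Sw}\le4\le\lambda\sigma^2$. Thus $w_0+w$ lies
in the disk, and hence in $P$. Consequently
\[
 \ip{v_i}{w_0}+2\norm{\Pi_Wv_i}\le1\qquad\text{for all }i .
\]
We sum these inequalities with weights $\mu_i$. By \eqref{eq:kkt} and
\eqref{eq:R},
\begin{align*}
 \sum_i\mu_i\norm{\Pi_Wv_i}&\ge\sum_i\mu_i\norm{\Pi_Wv_i}^2
   =\nu-\tr\bigl(\Pi_{W^\perp}(I-S)\bigr)\ge\nu-k-1,\\
 -\sum_i\mu_i\ip{v_i}{w_0}&\le\widetilde F(w_0)-\widetilde F(0)
   \le k\lambda\sigma^2+\nu/2 .
\end{align*}
Therefore $2(\nu-k-1)\le\frac32\nu+k\lambda\sigma^2$, that is,
\begin{equation}\label{eq:nu}
 \nu\le4(k+1)+2k\lambda\sigma^2\le4k\lambda\sigma^2 .
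\end{equation}

\paragraph{Objective accuracy.}
On $P$ we have $s_i\le1$, so \eqref{eq:R} gives
$\widetilde F\ge\widetilde F(0)-\nu$ there. By \eqref{eq:query} and
\eqref{eq:nu}, $F(z)-\min_PF\le2\nu/\lambda\le8k\sigma^2$.

\paragraph{The loss from doubling.}
For an ellipsoid $w+Y\B$ in $P$, the quantity
$\Phi_{2\lambda}-2\lambda F^\star-\Psi_\lambda(P)$ equals
\[
 2\widetilde F(w)-\widetilde F(0)+\tr(SY^2)-\tfrac12\tr S-\log\det Y
 -(\tfrac d2+1)\log2 .
\]
By \eqref{eq:inside}, \eqref{eq:R} and $\log y\le y-1$,
\[
 2\widetilde F(w)-\widetilde F(0)\ge-\tfrac\nu2+2\sum_i\mu_i(\ip{v_i}{Yv_i}-1),
 \qquad
 -\log\det Y\ge\tr(I-\sqrt2\,Y)+\tfrac{d+1}2\log2 .
\]
Expanding the last trace with \eqref{eq:kkt}, the quantity is at least
\[
 -\tfrac\nu2+\tr\bigl(S(Y-I/\sqrt2)^2\bigr)
 +\sum_i\mu_i\bigl((2-\sqrt2)\ip{v_i}{Yv_i}-1\bigr)-\tfrac12\log2\ \ge\ -2\nu .
\]
With \eqref{eq:nu}, this completes part (b).
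\end{proof}

\section{Implementation from projection-free queries}\label{sec:upper}

\subsection{Separation and tangent queries}

We treat general smooth, strongly convex objectives. Disks are needed only
along the segment from the origin to the optimum.

\begin{proposition}\label{prop:sep}
Let $\K'\supseteq r\B$ be closed and convex. Let $f$ be $\beta$-smooth and
$\alpha$-strongly convex on $\K'$, with minimizer $x^\star$. Let
$H_0\ge\norm{\nabla f(0)}^2/(2\alpha)$ and $0<\eps\le H_0$. Suppose that for
each $\eta\in[\eps/(16H_0),1]$ there is a disk in $\K'$ with center
$(1-\eta)x^\star$, radius $\varrho\sqrt\eta$ and codimension at most $p$. Then
a feasible point with error at most $\eps$ is found in
\[
 O\!\left(\Bigl(p+\frac\beta\alpha+\frac{H_0}{\alpha\varrho^2}\Bigr)\log Q_\eps\right)
 \text{ iterations},\qquad
 Q_\eps:=\frac{2H_0}\eps\Bigl(\frac\beta\alpha+\frac{H_0}{\alpha r^2}\Bigr).
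\]
An iteration makes one separation or tangent query and at most one gradient
query.
\end{proposition}

\begin{proof}
Scale $f$ so that $\alpha=1$. Take $\phi=\frac12\norm\cdot^2$, and let
$h=f-\phi$ on $\K'$ and $h=+\infty$ elsewhere. Let $P_0$ be given by the
tangent plane of $h$ at $0$. Then $f(0)-H_0\le\min_{P_0}F\le F^\star\le f(0)$,
and $F^\star=f(x^\star)$.

To answer a query $(x,t)$, first test whether $x\in\K'$ and separate it if not.
A tangent query on $[0,x]$ does this, because $0$ is an interior point. If
$x\in\K'$, accept when $t\ge h(x)$, and otherwise cut with the tangent plane of
$h$ at $x$. Output the $x$ of the accepted query with the least value of $F$.
It satisfies $f(x)\le F(x,t)$.

A disk in $\K'$ of center $u=(1-\eta)x^\star$ and radius $\sigma$ lifts, with
slope $\nabla h(u)$ and height $h(u)+\beta\sigma^2/2$, to a lifted disk of
excess at most $\eta H_0+\beta\sigma^2/2$. Put $k=p+\beta+2H_0/\varrho^2$ and
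$\sigma_0=\varrho$. For $\sqrt{\eps/(8k)}\le\sigma\le\varrho$, choose
$\eta=\max\{\sigma^2/\varrho^2,\eps/(16H_0)\}$. Both terms of the excess are
then at most $k\sigma^2/2$, so we have a $(k,\sigma)$-disk.

Finally, $\K'$ contains the ball of radius $\eta r$ around $(1-\eta)x^\star$.
Taking $\eta=\eps/(2H_0)$ and $\delta=\min\{\eta r,\sqrt{\eps/\beta}\}$ gives a
lifted disk of codimension zero and excess at most $\eps$. Since
$4H_0/\delta^2\le4Q_\eps^2$, Proposition~\ref{prop:outer} gives the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(i)]
The set $\K'=\{z:Az\in\K\}$ contains $r\B$. If $\K$ contains a disk with center
$Az$ and direction space $U$, then $\K'$ contains the disk of the same radius
with center $z$ and direction space $\{v:Av\in U\}$, whose codimension is no
larger. Apply Proposition~\ref{prop:sep} with $\alpha=\beta=1$, $H_0=8$,
$p=\crk(\eps/128)$ and $\varrho=p^{-1/2}$, and use \eqref{eq:scale}.
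\end{proof}

\paragraph{Cost of an iteration.}
Let $E$ be the span of the images under $\pi$ of the normals of $P$. The
constraints depend only on the projection of the ellipsoid to $E\times\R$. By
Fischer's determinant inequality, the optimum is centered in $E\times\R$ and
has $X=\lambda^{-1/2}I$ on the orthogonal complement. Step~1 is thus a
log-determinant program with matrices of order at most $N+1$. The ambient
dimension $d$ enters only through $O(dN)$ operations per iteration, to maintain
an orthonormal basis of $E$ and form the query.

\subsection{Linear-optimization queries}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(ii)]
We run the method on the dual problem, with target accuracy $\eps/2$. Let
\[
 \phi(u):=\sup_{x\in\R^d}\{-\ip ux-f(x)\},\qquad h:=h_\K .
\]
The function $\phi$ is $1$-strongly convex because $f$ is $1$-smooth. Given
$(u,t)$, one linear optimization finds $v\in\K$ maximizing $\ip uv$. Accept if
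$t\ge\ip uv$, and otherwise cut with $\{(u',t'):t'\ge\ip{u'}v\}$. One initial
call provides $P_0$. Thus $P$ is the epigraph of $h_V$, where $V\subseteq\K$ is
the convex hull of the points used so far. By Fenchel duality,
\begin{equation}\label{eq:duality}
 F^\star=-f^\star,\qquad\min_PF=-\min_Vf ,
\end{equation}
and $F^\star$ is attained at $(u^\star,h(u^\star))$ with
$u^\star=-\nabla f(x^\star)$. Smoothness gives $f-f^\star\le8$ on $\K$, so we
take $H_0=8$.

\paragraph{Thin caps give disks.}
Let $p=\frk(\eps/32)$ and $\eta=p\sigma^2\in[\eps/32,1]$. The cap of depth
$\eta$ in direction $\hat u=u^\star/\norm{u^\star}$ lies within $\sqrt{p\eta}$
of a subspace $W$ of dimension at most $p$. Let $v$ be orthogonal to $W$ and to
$x^\star$, with $\norm v\le\sigma$. Then $\ip v\cdot\le\eta$ on the cap. If
$x\in\K$ has depth $\tau:=\ip{\hat u}{x^\star-x}>\eta$, then
$x^\star+(\eta/\tau)(x-x^\star)$ is in the cap, so $\ip vx\le\tau$. Since
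$\norm{u^\star}\ge1$, every $x\in\K$ therefore satisfies
\[
 \ip{u^\star+v}x\le h(u^\star)-\tau+\max\{\eta,\tau\}\le h(u^\star)+\eta .
\]
This gives a $(2p,\sigma)$-disk of slope zero. Since $h$ is $1$-Lipschitz, there
is also a lifted disk of codimension zero with radius and excess $\eps/2$.

Apply Proposition~\ref{prop:outer} with parameter $2p$, $\sigma_0=p^{-1/2}$ and
$\delta=\eps/2$, halting if $\lambda$ exceeds $2N/\eps$. By \eqref{eq:duality},
$N=O(p\log(2/\eps))$ iterations give $\min_Vf\le f^\star+\eps/2$. We may take
$N\ge640$, so that $\lambda\ge1$ throughout.

\paragraph{Step 1 from gradient queries.}
The function $\phi$ is not known, but Step~1 needs $f$ only on $V$. That step
minimizes $\phi+b$ to accuracy $\gamma:=10^{-4}/\lambda$, where
\[
 b(u):=\min\{t+\omega_\lambda(X)/\lambda:\ (u,t)+X\B\subseteq P\}
\]
is a known convex function. Inequality \eqref{eq:hadamard} gives $b\ge h_V$, and
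the choice $X=\operatorname{diag}(\lambda^{-1/2}I,\lambda^{-1})$ gives
$b\le h_V+2$. The conjugate $b^*$ therefore has domain $V$ and values in
$[-2,0]$ there. Fenchel duality gives $\min(\phi+b)=-\min_V(f+b^*)$.

Recall that the center-of-gravity method, on a convex function with oscillation
$\Omega$ over a $j$-dimensional convex body, has best error at most
$\Omega(1-1/e)^{T/j}$ after $T$ queries \cite[Theorem~2.1]{bubeck}. Run it on
$f+b^*$ in the affine hull of $V$, whose dimension is at most $N$. Let
$\ell\le f$ be the maximum of the tangent planes of $f$ at the queried points.
The run is also a valid run on $\ell+b^*$, whose oscillation is at most $12$
because $\norm{\nabla f}\le5$ on $\K$. After $O(N\log(1/\gamma))$ gradient
queries we thus have
\[
 \min_V(f+b^*)\le\min_V(\ell+b^*)+\gamma .
\]
Define $\phi_\ell\ge\phi$ like $\phi$, with $\ell$ in place of $f$, and let $u$
minimize the known function $\phi_\ell+b$. Then
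\[
 \phi(u)+b(u)\le-\min_V(\ell+b^*)\le\min(\phi+b)+\gamma,
\]
as required. One more run minimizes $f$ over the final $V$ to accuracy
$\eps/2$. The total is $O(N^2\log(2N/\eps))$ gradient queries. This is
$O(k^2\log^3(2/\eps))$, since $p\le32k$ and $k\le\lceil1/\eps\rceil$.
\end{proof}

\section{Lower bounds for every set}\label{sec:lower}

The converse has a geometric part and an information-theoretic part. The first
says that a convex set far from all low-dimensional subspaces has a projection
containing a large ball. No symmetry is assumed.

\begin{lemma}[A wide projection]\label{lem:wide}
There is an absolute constant $c_1>0$ with the following property. Let
$\cD\subset\R^d$ be compact and convex, and suppose it does not lie within
distance $\ell$ of any subspace of dimension at most $k$. If $4n+4\le k$, there
is a linear isometry $J:\R^n\to\R^d$ with
\[
 h_\cD(Jw)\ge\frac{c_1\ell}{\sqrt n}\norm w\qquad\text{for all }w\in\R^n .
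\]
Equivalently, $J^\top\cD\supseteq(c_1\ell/\sqrt n)\B$.
\end{lemma}

\begin{proof}
Let $m=4n+4$. As in Auerbach's lemma, choose $g_1,\dots,g_m\in\cD$ spanning a
parallelepiped of the largest $m$-dimensional volume. This volume is positive.
By maximality, $g_i$ is a farthest point of $\cD$ from the span of the others,
so its distance from that span exceeds $\ell$. The dual basis in the span of
the $g_i$ therefore consists of vectors of norm less than $1/\ell$. Let $T$
have these vectors as columns. Then $\ip{g_i}{Ts}=s_i$ and
$\norm T_{\rm F}^2\le m/\ell^2$. At most $m/4$ singular values of $T$ exceed
$2/\ell$, so $\norm{Ts}\le2\norm s/\ell$ on a subspace of codimension at most
$m/4$.

Kashin's theorem \cite{kashin} states that, for even $m$, some subspace of
$\R^m$ of dimension $m/2$ satisfies $\norm s_1\ge c'\sqrt m\norm s$, with $c'>0$
absolute. Intersect these two subspaces with $\{s:\sum_is_i=0\}$. The
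intersection has dimension at least $m/4-1=n$, and on it
\[
 h_\cD(Ts)\ge\max_is_i\ge\frac{\norm s_1}{2m}\ge\frac{c'\norm s}{2\sqrt m}
 \ge\frac{c'\ell}{4\sqrt m}\norm{Ts}.
\]
Since $T$ is injective, we may take $J$ to be an isometry into the image of
this intersection.
\end{proof}

The second part is proved in Appendix~\ref{app:linear}.

\begin{lemma}[Hard linear systems]\label{lem:linear}
There is an absolute constant $c_0>0$ such that, for each $n\ge1/c_0$, there is
a random pair $(M,w^\circ)\in\R^{n\times n}\times\R^n$ with the following
property. Suppose a randomized algorithm receives $Mw^\circ$, computes at most
$c_0n$ products with $M$ or $M^\top$, and outputs $\widehat w$. Then, with
probability at least $0.9$,
\begin{equation}\label{eq:good}
 \norm M\le1,\qquad\norm{M^{-1}}\le n/c_0,\qquad\norm{w^\circ}\le1,
\end{equation}
and $\norm{\widehat w-w^\circ}\ge c_0$.
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
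Write the rank as $k+1$, so that the condition in its definition fails for $k$.
By choosing $c$ small we may assume that $k$ is large. Let
$n=\lfloor c_2k^{1/3}\rfloor$ for a small absolute constant $c_2$. For each
problem we build an instance from $(M,w^\circ)$ with three properties:
\begin{enumerate}[label=(\arabic*)]
\item Given $\K$ and $Mw^\circ$, each query can be answered with at most three
products with $M$ or $M^\top$.
\item Under \eqref{eq:good}, the instance is admissible.
\item Under \eqref{eq:good}, any solution yields $\widehat w$ with
$\norm{\widehat w-w^\circ}=O(\sqrt{n^3/k})$.
\end{enumerate}
For small $c_2$ the error in (3) is below $c_0$. An algorithm with at most
$c_0n/3$ queries would then achieve $\norm{\widehat w-w^\circ}<c_0$ with
probability at least $0.9\cdot\frac23$. This contradicts
Lemma~\ref{lem:linear}, so it remains to construct the instances.

\paragraph{Large face rank.}
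There are $\eta\in[\eps,1]$ and a unit vector $u$ whose cap $\cD$ satisfies the
hypothesis of Lemma~\ref{lem:wide} with $\ell=\sqrt{k\eta}$. Since
$\cD\subseteq\B$, we have $\eta<1/k\le1/4$. Take $J$ from the lemma, put
$\theta=c_1\sqrt{k\eta/n}$, and define
\[
 f(x):=-2\ip ux+\tfrac12\norm{M(J^\top x-\theta w^\circ)}^2 .
\]
A gradient query costs two products, which gives (1). Assume \eqref{eq:good}.
Then $f$ is convex and $1$-smooth. Some $x\in\cD$ has
$J^\top x=\theta w^\circ$, so $f^\star\le-2h_\K(u)+2\eta$. Hence
\[
 \tfrac12\norm{M(J^\top x-\theta w^\circ)}^2\le2\eta+f(x)-f^\star
 \qquad\text{for all }x\in\K .
\]
At $x^\star$ this gives $\norm{\nabla f(x^\star)+2u}\le2\sqrt\eta\le1$, which
proves (2). At a solution $x$ it gives (3):
\[
 \norm{J^\top x/\theta-w^\circ}\le\frac n{c_0}\cdot\frac{\sqrt{6\eta}}\theta
 =O\bigl(\sqrt{n^3/k}\bigr).
\]

\paragraph{Large corner rank gives a thin section.}
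There are $\eta\in[\eps,1]$ and $x\in(1-\eta)\K$ such that no disk in $\K$
centered at $x$ has radius $\sqrt{\eta/k}$ and codimension at most $k$. Consider
the polar set
\[
 \cD:=\{g:\ip g{x'-x}\le1\text{ for all }x'\in\K\},
\]
which is compact since $x$ is an interior point. Put $\ell=\sqrt{k/\eta}$.
If $\cD$ lay within $\ell$ of a subspace $W$ of dimension at most $k$, every
$v\perp W$ with $\norm v\le1/\ell$ would have $h_\cD(v)\le1$. By the bipolar
theorem $x+v\in\K$, contrary to the choice of $x$. So Lemma~\ref{lem:wide}
applies and provides $J$.

Both $0$ and $(1+\eta)x$ lie in $\K$, so $-1\le\ip gx\le1/\eta$ for $g\in\cD$.
If $tx+Jv\in\K$ and $t\ge1-\eta/2$, then for all $g\in\cD$,
\[
 \ip g{Jv}\le1+(1-t)\ip gx\le\max\{3/2,t\}\le3t .
\]
Maximizing over $g$ shows that
\begin{equation}\label{eq:thin}
 tx+Jv\in\K,\quad t\ge1-\eta/2\quad\Longrightarrow\quad
 \frac{\norm v}t\le\frac3{c_1}\sqrt{\frac{n\eta}k}.
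\end{equation}

\paragraph{An instance inside the section.}
Put $\theta=\sqrt\eta/2$. For $z=(s,w)\in\R\times\R^n$ define
\[
 Az:=\tfrac12\bigl(sx+JM(w-s\theta w^\circ)\bigr),\qquad y:=(4,0).
\]
A product with $A$ or $A^\top$ costs one product with $M$ or $M^\top$. To answer
a separation or tangent query, map its one or two points by $A$, answer the
query for $\K$ by a fixed rule, and map the normal back by $A^\top$. This gives
(1). Assume \eqref{eq:good}. Then
$\norm{Az}\le\frac34|s|+\frac12\norm w\le\norm z$, which proves (2).

The point $(2,2\theta w^\circ)$ is mapped to $x$, so it is feasible, and its
objective value is at most $2+\eta/2$. A solution $(s,w)$ therefore has
$\frac12(4-s)^2\le2+\frac32\eta$, which implies $s\ge2-\eta$. Apply
\eqref{eq:thin} with $t=s/2$ and $v=\frac12M(w-s\theta w^\circ)$ to obtain
\[
 \Bigl\lVert\frac w{s\theta}-w^\circ\Bigr\rVert
 \le\frac n{c_0}\cdot\frac{\norm v}{t\theta}
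 \le\frac6{c_0c_1}\sqrt{\frac{n^3}k}.
\]
This is (3), and Theorem~\ref{thm:main} is proved.
\end{proof}

\section{Conclusion}

For each of the two standard projection-free oracles, one geometric parameter
of the set determines the query complexity up to a polynomial and logarithmic
factors. Smoothness and strong convexity, relaxed by a few exceptional
directions, account for all nearly linear convergence in problems
\eqref{eq:S} and \eqref{eq:L}.

The polynomial gap means that the theorem does not distinguish
$O(\log(1/\eps))$ from higher powers of the logarithm. The converse for
\eqref{eq:L} uses objectives that are not strongly convex, and does not settle
the number of linear optimizations needed for well-conditioned ones. Our
iterations also use function values and cost more than the closed-form step of
\cite{hazan}. Exact exponents for individual sets, and cheaper steps with the
same guarantee, remain open.

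\appendix

\section{The potential argument}\label{app:outer}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
Write
\[
 \lambda_0:=\frac N{80H_0},\qquad \lambda_*:=\frac{32k}\eps,\qquad
 \sigma_\lambda:=\frac2{\sqrt{\min\{\lambda,\lambda_*\}}} .
\]
For large $C$ we have $\lambda_0\ge\max\{4/\sigma_0^2,\,32k/H_0\}$. So for every
$\lambda\ge\lambda_0$ there is a $(k,\sigma_\lambda)$-disk, and
$\lambda\sigma_\lambda^2\ge4$. By Lemma~\ref{lem:step}(b), a query accepted
with $\lambda\ge\lambda_*$ has $F(z)-\min_PF\le\eps$. Up to the first such
query, $\lambda\le\max\{\lambda_0,2\lambda_*\}\le N/\eps$. Suppose that no such
query occurs, and let $P,\lambda$ be the final values.

\paragraph{The potential is large.}
Initially $\Psi_{\lambda_0}(P_0)\ge-\lambda_0H_0=-N/80$, by
\eqref{eq:hadamard}. Every doubling starts below $\lambda_*$, so their number
is $j\le1+\log_2(H_0/\eps)$. Each lowers $\Psi$ by at most $32k$, and each
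other iteration raises it by at least $1/20$. Hence
\begin{equation}\label{eq:large}
 \Psi_\lambda(P)\ge-\frac N{80}+\frac{N-j}{20}-32kj .
\end{equation}

\paragraph{The potential is small.}
Take a $(k,\sigma_\lambda)$-disk, with subspace $U$ and slope $g$, and the
lifted disk of codimension zero, with slope $g'$. Let $(\bar u,\bar t)$ be the
midpoint of their centers, and put
\[
 \bar g:=\Pi_Ug+\Pi_{U^\perp}g',\qquad
 X_0:=\lambda^{-1/2}\Pi_U+\min\{\delta/2,\lambda^{-1/2}\}\Pi_{U^\perp}.
\]
For $\norm w\le1$, the point $(\bar u+X_0w,\ \bar t+\ip{\bar g}{X_0w})$ is the
midpoint of a point of the first disk and a point of the second, so it lies in
$\cC$. Since $\cC$ is an epigraph, it contains the ellipsoid
\[
 \bigl\{\bigl(\bar u+X_0w,\ \bar t+\ip{\bar g}{X_0w}+(1+s)/\lambda\bigr):
 \norm w^2+s^2\le1\bigr\}.
\]
Its matrix $X$ has $\lambda\norm{\pi X}_{\rm F}^2\le d$ and
$\det X=\lambda^{-1}\det X_0$. As $\cC\subseteq P$,
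\[
 \Psi_\lambda(P)\le\frac{\lambda(k\sigma_\lambda^2+\eps)}2+1
 -\log\det(\sqrt\lambda X_0)
 \le3k+\lambda\eps+\frac k2\log\frac{4H_0}{\delta^2}.
\]
Here we used $k\lambda\sigma_\lambda^2\le4k+\lambda\eps/8$ and
$\lambda\ge1/H_0$. Also $\lambda\eps\le N/80+64k$. Comparing with
\eqref{eq:large},
\[
 \frac N{40}\le33kj+67k+\frac k2\log\frac{4H_0}{\delta^2}
 =O\!\left(k\log\frac{4H_0}{\delta^2}\right),
\]
because $\delta^2\le\eps\le H_0$. For large $C$ this contradicts the assumption
on $N$.
\end{proof}

\section{Linear-system details}\label{app:linear}

Let $Z$ be an $n\times(n+1)$ matrix with independent standard Gaussian entries,
and let $\xi$ be a unit vector spanning its kernel.

\begin{lemma}[The kernel stays hidden]\label{lem:kernel}
Suppose a randomized algorithm computes $T\le n$ adaptively chosen products
with $Z$ or $Z^\top$. Let $V$ be the span of the vectors that it multiplies by
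$Z$. Then $\mathbb E\norm{\Pi_V\xi}^2\le T/(n+1-T)$.
\end{lemma}

\begin{proof}
Fix the random seed. We construct subspaces $U_t\subseteq\R^n$ and
$V_t\subset\R^{n+1}$ of dimension $t$, and write
$Z_t:=\Pi_{U_t^\perp}Z\,\Pi_{V_t^\perp}$. After $t$ products, three properties
will hold:
\begin{itemize}
\item the revealed information determines $U_t$, $V_t$, $Z-Z_t$ and all answers
so far;
\item given this information, $Z_t$ is a standard Gaussian map from $V_t^\perp$
to $U_t^\perp$;
\item $Z_t\xi=0$.
\end{itemize}
They hold for $t=0$.

To answer $Zx$, choose a unit $v\in V_t^\perp$ with $x\in V_t+\R v$. Reveal
$Z_tv$, let $u$ be its unit direction, and then reveal $Z_t^\top u$. To answer
$Z^\top x$, choose a unit $u\in U_t^\perp$ with $x\in U_t+\R u$. Reveal
$Z_t^\top u$, let $v$ be its unit direction, and then reveal $Z_tv$. In both
cases add $u$ to $U_t$ and $v$ to $V_t$, so that
$Z_{t+1}=(I-uu^\top)Z_t(I-vv^\top)$. Each direction is determined by information
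already revealed, and orthogonal blocks of a Gaussian matrix are independent.
The first two properties are therefore preserved.

In the second case $\ip v\xi$ is a multiple of $\ip u{Z_t\xi}=0$, and so
$Z_{t+1}\xi=0$. In the first case $Z_{t+1}=(I-uu^\top)Z_t$, so again
$Z_{t+1}\xi=0$. Moreover, in the first case $v$ is chosen before anything about
$Z_t$ is revealed. The vector $\Pi_{V_t^\perp}\xi$ has norm at most one and lies
in the kernel of $Z_t$ in $V_t^\perp$, which is conditionally a uniformly random
line. In either case, $\mathbb E\ip v\xi^2\le1/(n+1-t)$. Sum over $t<T$ and use
$V\subseteq V_T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Write $Z=[z_0\mid Z']$ and $\xi=(\xi_0,\xi')$, and let $a=0.01$. Define
\[
 M:=\frac{Z'}{3\sqrt n},\qquad w^\circ:=-\frac{a\,\xi'}{\sqrt n\,\xi_0},
 \qquad\text{so that}\qquad Mw^\circ=\frac{a\,z_0}{3n}.
\]
We have $\norm{Z'}\le3\sqrt n$ with probability at least $1-e^{-n/2}$
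\cite{ds}. The probability that the least singular value of $Z'$ is at least
$a/\sqrt n$ tends to $e^{-a-a^2/2}$ \cite{edelman}. The line through $\xi$ is
uniformly distributed, so $\sqrt n|\xi_0|$ converges in law to the absolute
value of a standard normal variable. For large $n$, these two events and
$a\le\sqrt n|\xi_0|\le3$ thus hold together with probability at least $0.95$.
They imply \eqref{eq:good}, if $c_0\le a/3$, and $\norm{w^\circ}\ge a/4$.

Simulate the algorithm by products with $Z$ and $Z^\top$. Begin by multiplying
$(1,0)$, which provides $Mw^\circ$, and end by multiplying $(0,\widehat w)$.
This takes $T\le c_0n+2$ products. The vector $(-a/\sqrt n,w^\circ)$ is a
multiple of $\xi$, and its distance from $V$ is at most
$\norm{\widehat w-w^\circ}$. If this error is less than $a/8$ and
$\norm{w^\circ}\ge a/4$, then $\norm{\Pi_V\xi}^2\ge3/4$. By
Lemma~\ref{lem:kernel} and Markov's inequality, that event has probability at
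most $\frac43T/(n+1-T)$. A sufficiently small $c_0\le a/8$ makes this at most
$0.05$, and makes every $n\ge1/c_0$ large enough for the preceding paragraph.
\end{proof}

\end{document}
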